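# The ethics–efficiency frontier in comparative clinical trials with many covariates: A critical order of interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compound optimal targets of Baldi Antognini and Zagoraiou trade ethical gain against inferential precision in the linear model containing every interaction among categorical covariates. We determine how far this trade-off improves when only interactions of order at most $k$ are kept. We take $d$ independent covariates with $q$ equiprobable levels and fix the $D$-efficiency per parameter.

For treatment effects of bounded order that are not nearly constant, we find the largest possible increase in ethical gain up to constant factors, for all $d$ and $k$. If $k/d\to\alpha$, it vanishes exactly when $\alpha\ge 1-1/q$. For $0<\alpha<1-1/q$ and additive effects with no dominant covariate, we express the whole limiting frontier through averages over the Gaussian unitary ensemble. For such effects, almost every patient can receive the better treatment at positive efficiency in this range, and this is impossible for $\alpha\ge1-1/q$. With binary covariates and a centered effect, the best such efficiency is $3^{-(1+o(1))/(1-2\alpha)}$ as $\alpha\uparrow1/2$.

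We also show that in every unsaturated model that distinguishes the strata, some covariate distribution makes the determinant-based compound target give an entire stratum the worse treatment.

## 1. Introduction

A trial that compares two treatments should treat its own patients well and should also inform the care of later ones. When the better treatment depends on the covariates, the first aim asks for an allocation that follows them closely, while the second asks for both treatments to be observed on similar patients. A common way to settle the conflict is to derive a target allocation from a constrained or compound optimization problem [1, 16]. In the presence of covariates the target is then approached by a covariate-adjusted response-adaptive (CARA) procedure [17].

Baldi Antognini and Zagoraiou [2] carried out this program for categorical covariates. Their linear model is *saturated*, that is, each treatment has a free mean in each stratum. They derived the optimal compound target, proved that it favors the better treatment within every stratum, and introduced the reinforced doubly adaptive biased coin design to reach it. In their discussion they argue that the method tolerates the absence of interactions, because joint balance entails marginal balance. The compound targets are not balanced, however. It is therefore natural to ask how much better one could do in a model with fewer interactions.

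For unsaturated models, Metelkina and Pronzato [12] characterized optimal compromises by an equivalence theorem. The literature on tie-breaker designs gives explicit solutions for one covariate [10, 14]. For many covariates, Morrison and Owen [13] treat main effects. They show that, with Gaussian covariates, assignment by the sign of a centered linear score multiplies the determinant of the information by $(1-2/\pi)^2$ in every dimension. To our knowledge, the trade-off has not been determined between the main-effects model and the saturated one, when the order of the interactions grows with the number of covariates.

We study this range for $d$ independent covariates with $q$ equiprobable levels and interactions up to order $k$, at a fixed efficiency per parameter. Our first result bounds, from above and below, the ethical gain that can be added to that of [2]. For effects of bounded order that are not nearly constant, the bounds match up to constants and locate a transition at $k/d=1-1/q$. From that order on, the target of [2] is asymptotically unimprovable, although the model may have only a vanishing fraction of the parameters of the saturated one.

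Our second result gives the exact limiting frontier for $k/d\to\alpha\in(0,1-1/q)$, when the effect is additive with no dominant covariate. In particular, it gives the efficiency that can be retained while almost all patients receive the better treatment.

The tools come from outside design theory. The inequalities of Section 3 are due to Berezin [3] and Lieb [11], and are often used to prove Szegő-type limit theorems when their two sides merge; see, for instance, [4]. Below the transition the two sides do not merge. There we use the decomposition into raising and lowering operators familiar from Hamming graphs [9], together with the moment method for noncommutative central limit theorems [8].

Section 2 defines the frontier and Section 3 gives the basic inequalities. Section 4 establishes the transition, and Section 5 derives the frontier below it. Section 6 shows that the stratum-wise guarantee of [2] requires saturation. Sequential procedures are treated in Section 7, and Section 8 contains some final comments. The two longer proofs are in the Appendix.

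Equiprobable levels arise when quantitative factors are cut at their quantiles. Among independent and identically distributed covariates with $k/d\to\alpha>0$, they are also the only case in which a conflict survives in the limit (Proposition 4.2).

## 2. The linear model and the frontier

The profiles of the patients are independent copies of a variable $Z$ with values in a finite set $\mathcal Z$ of strata and probabilities $p(z)>0$. For functions on $\mathcal Z$, expectations, variances and the norms $\|\cdot\|_j$ refer to $p$, and $\|\cdot\|=\|\cdot\|_2$.

Let $V$ be an $m$-dimensional space of functions on $\mathcal Z$ that contains the constants. With $\delta=1$ for treatment $A$ and $\delta=0$ for $B$, the responses are conditionally independent and
$$
E(Y\mid Z,\delta)=\delta\mu_A(Z)+(1-\delta)\mu_B(Z),\qquad \operatorname{Var}(Y\mid Z,\delta)=\sigma^2,\qquad \mu_A,\mu_B\in V .
$$
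Larger responses are better, and $\theta=\mu_A-\mu_B$ is the treatment effect. The model is saturated if $m=|\mathcal Z|$.

An allocation gives $A$ to a proportion $\pi(z)$ of stratum $z$. We describe it by its skew $x=2\pi-1$, so that $|x|\le1$. Let $\mathbf f$ be a vector of functions forming an orthonormal basis of $V$. The information matrix per patient is block diagonal, with blocks
$$
\mathbf M_A=E[\pi\mathbf f\mathbf f^t]=\tfrac12(I+T_x),\qquad \mathbf M_B=\tfrac12(I-T_x),\qquad T_x=E[x\,\mathbf f\mathbf f^t].
$$
Thus $T_x$ represents multiplication by $x$ followed by projection onto $V$. The standardized ethical and determinant criteria of [2] become
$$
\Psi_E=\frac12+\frac{E[x\theta]}{2E|\theta|},\qquad \Psi_I=\det(I-T_x^2).\tag{2.1}
$$
In the saturated model $\Psi_I=\prod_z4\pi(z)\{1-\pi(z)\}$, as in Section 6.1 of [2]. We call $E[x\theta]$ the *gain*.

Models of different dimension must be compared per parameter. We call $\Psi_I^{1/m}$ the *$D$-efficiency*. Since $\mathbf M_A^{-1}+\mathbf M_B^{-1}=4(I-T_x^2)^{-1}$, it is the usual efficiency, relative to balance, for the $m$ coefficients of $\theta$.

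More generally, fix a function
$$
\phi(t)=\sum_{j\ge1}c_jt^{2j},\qquad c_1=1,\quad c_j\ge0,
$$
that is finite for $|t|<1$ and has $\phi(1)=\infty$. Define the inferential loss
$$
L_V(x)=m^{-1}\operatorname{tr}\phi(T_x).
$$
For $\phi(t)=-\log(1-t^2)$, the $D$-efficiency is $e^{-L_V}$. For $\phi(t)=t^2/(1-t^2)$, the quantity $1/(1+L_V)$ is the efficiency under the trace criterion in orthonormal coding.

The loss is convex and lower semicontinuous. For $\ell>0$ the *frontier* is
$$
G_V(\theta,\ell)=\max\{E[x\theta]:\ |x|\le1,\ L_V(x)\le\ell\}.\tag{2.2}
$$
For the saturated model and the determinant criterion, the maximizer is the constrained target in Remark 6.1 of [2] with $C=e^{-m\ell}$.

## 3. Bounds for the inferential loss

Let $K(z,z')=\mathbf f(z)^t\mathbf f(z')$, and put
$$
\nu(z)=\frac{p(z)K(z,z)}m,\qquad Qx(z)=\frac{E[K(z,Z)^2x(Z)]}{K(z,z)} .
$$
Then $\nu$ is a probability distribution, which weights the strata by their leverage, and $Qx(z)$ is a weighted average of the values of $x$. The next statement is the Berezin–Lieb inequality [3, 11]. We include its short proof.

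**Proposition 3.1.** *For every convex $\psi$ defined on an interval containing the values of $x$,*
$$
E_\nu\psi(Qx)\le m^{-1}\operatorname{tr}\psi(T_x)\le E_\nu\psi(x).\tag{3.1}
$$
*Moreover, $m^{-1}\operatorname{tr}T_x^2=E_\nu[x\,Qx]$.*

*Proof.* The unit vectors $\mathbf v_z=\mathbf f(z)/|\mathbf f(z)|$ satisfy $\mathbf v_z^tT_x\mathbf v_z=Qx(z)$ and $\sum_z\nu(z)\mathbf v_z\mathbf v_z^t=I/m$. Jensen's inequality gives $\psi(Qx(z))\le\mathbf v_z^t\psi(T_x)\mathbf v_z$. Averaging under $\nu$ yields the left inequality.

Next choose the basis so that $T_x$ is diagonal. Its eigenvalues are $E[xf_i^2]$, and $\psi(E[xf_i^2])\le E[\psi(x)f_i^2]$. Summing over $i$ yields the right inequality.

Finally, $\operatorname{tr}T_x^2=\sum_{z,z'}p(z)p(z')x(z)x(z')K(z,z')^2$. ∎

## 4. The critical order of interaction

Let $\mathcal Z=\mathbb Z_q^d$ with $q\ge2$. Unless otherwise stated, $p$ is uniform in this section and the next. Let $V_k$ be spanned by the functions that depend on at most $k$ covariates. Its dimension is
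$$
m_{d,k}=\sum_{j\le k}\binom dj(q-1)^j .
$$
We write $L_k$ and $G_k$ for its loss and frontier. The model of [2] is $V_d$, and $L_d(x)=E\phi(x)$. In all limits $q$ is fixed and $d\to\infty$.

Put $\alpha_q=1-1/q$ and, for $1\le k\le d$,
$$
\rho_{d,k}=\frac{q\,m_{d-1,k-1}}{m_{d,k}}=1-\frac{\binom{d-1}{k}(q-1)^k}{m_{d,k}} .\tag{4.1}
$$
Let $\chi_w$, $w\in\mathbb Z_q^d$, be the characters of $\mathbb Z_q^d$, and let $|w|$ be the number of nonzero coordinates of $w$.

**Proposition 4.1.** *For the model $V_k$ we have $\nu=p$ and $Q\chi_w=\rho(w)\chi_w$, where $\rho(0)=1$ and*
$$
1-|w|(1-\rho_{d,k})\le\rho(w)\le\rho_{d,k}\qquad(w\ne0).\tag{4.2}
$$
*If $k/d\to\alpha$, then $\rho_{d,k}\to\min(1,\alpha/\alpha_q)$.*

*Proof.* Let $\mathcal B=\{w:|w|\le k\}$. Then $K(z,z')=\sum_{w\in\mathcal B}\chi_w(z-z')$, so $K(z,z)=m_{d,k}$ and $\nu=p$. Expanding $K^2$ shows that $Q\chi_w=\rho(w)\chi_w$ with
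$$
\rho(w)=|\mathcal B\cap(w+\mathcal B)|/|\mathcal B| .
$$

Suppose that $w_i\ne0$, and count the $v$ such that both $v$ and $v-w$ lie in $\mathcal B$. At most $(q-1)m_{d-1,k-1}$ of them have $v_i\neq0$. If $v_i=0$, the $i$th coordinate of $v-w$ is a given nonzero value, which leaves at most $m_{d-1,k-1}$ choices. This proves the upper bound. Both counts are exact when $|w|=1$. The lower bound follows because $w\mapsto|\mathcal B\setminus(w+\mathcal B)|$ is subadditive.

Let $W$ be uniform on $\mathcal B$. Then $\rho_{d,k}=E|W|/(\alpha_qd)$, and
$$
\frac{\Pr(|W|=j-1)}{\Pr(|W|=j)}=\frac{j}{(q-1)(d-j+1)},\qquad 1\le j\le k.\tag{4.3}
$$
For each $\varepsilon>0$ and large $d$, this ratio is uniformly below 1 when $j/d\le\alpha_q-\varepsilon$ and uniformly above 1 when $j/d\ge\alpha_q+\varepsilon$. Hence
$$
|W|/d\to\min(\alpha,\alpha_q)\quad\text{in probability},\tag{4.4}
$$
which gives the last assertion. ∎

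The next theorem shows that $1-\rho_{d,k}$ measures how far the saturated frontier can be improved.

**Theorem 4.1.** *Let $1\le J\le k\le d$, $\theta\in V_J$ and $\ell>0$. Then $L_k\le L_d$, so the saturated target at level $\ell$ is feasible in $V_k$, and*
$$
0\le G_k(\theta,\ell)-G_d(\theta,\ell)\le J(1-\rho_{d,k})\|\theta\| .\tag{4.5}
$$
*If also $E|\theta-E\theta|\ge\kappa\|\theta\|$ for some $\kappa>0$, then*
$$
G_k(\theta,\ell)-G_d(\theta,\ell)\ge c\,(1-\rho_{d,k})\|\theta\|,\qquad E|\theta|-G_d(\theta,\ell)\ge c\,\|\theta\|,\tag{4.6}
$$
*where $c>0$ depends only on $\phi$, $\ell$ and $\kappa$.*

*Proof.* See Appendix A.1. ∎

Combining the theorem with Proposition 4.1 gives the transition.

**Corollary 4.1.** *Fix $J$, $\kappa$ and $\ell$. Let $\theta=\theta_d\in V_J$ satisfy $\|\theta\|=1$ and $E|\theta-E\theta|\ge\kappa>0$, and let $k\ge J$ with $k/d\to\alpha$. Then $G_k(\theta,\ell)-G_d(\theta,\ell)\to0$ if and only if $\alpha\ge\alpha_q$.*

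**Remark 4.1.** If $X$ is binomial with parameters $d$ and $\alpha_q$, then
$$
m_{d,k}=q^d\Pr(X\le k),\qquad 1-\rho_{d,k}=(1-k/d)\Pr(X=k\mid X\le k).
$$
The improvement in Corollary 4.1 is therefore of exact order $d^{-1/2}$ at $k=\lfloor\alpha_qd\rfloor$. For $\alpha>\alpha_q$ it is exponentially small, even if $J=k$. At $k=\lfloor\alpha_qd-d^{2/3}\rfloor$ the model has a vanishing fraction of the parameters of $V_d$, and the improvement still tends to zero.

**Example 4.1.** Suppose that $\theta\ne0$ and $\Pr(\theta>0)=\Pr(\theta<0)$. Take $x=\zeta\operatorname{sgn}\theta$ with $0<\zeta<1$, so that $\Psi_E=(1+\zeta)/2$ and $Ex=0$. The eigenvalues of $T_x$ lie in $[-\zeta,\zeta]$, where $\phi(t)\le t^2\phi(\zeta)/\zeta^2$. Propositions 3.1 and 4.1 give
$$
L_k(x)\le\rho_{d,k}\,\phi(\zeta).
$$
With ten binary covariates and $k=1$ we have $\rho_{d,k}=2/11$. Giving the better treatment with probability $0.9$ then has $D$-efficiency at least $0.36^{2/11}\approx0.83$. If $\theta$ never vanishes, its $D$-efficiency in the saturated model is $0.36$.

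The factor $\rho_{d,k}$ cannot be lowered when $q$ is even. Let $\theta=\pm1$ be a centered function of the first covariate. By convexity and translation invariance of $L_k$, we may average any allocation over the other covariates, without changing its gain or increasing its loss. Then $T_x$ is multiplication by $x$ on the span of the functions of order at most $k-1$ in the other covariates, which has dimension $q\,m_{d-1,k-1}$. On the orthogonal complement in $V_k$ it is the scalar $Ex$. Hence
$$
L_k(x)=\rho_{d,k}E\phi(x)+(1-\rho_{d,k})\phi(Ex)\ge\rho_{d,k}\,\phi(E[x\theta]).
$$

We end this section with the reason for concentrating on equiprobable levels.

**Proposition 4.2.** *Let the covariates be independent with a fixed, positive, nonuniform common law $p_1$, and let $k/d\to\alpha\in(0,1]$. Then, for each $\ell>0$, $E|\theta|-G_k(\theta,\ell)\to0$ uniformly over $\|\theta\|\le1$.*

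*Proof.* On functions of one covariate, let $R_0$ be the projection onto the constants and $R_1=I-R_0$. The projection onto $V_k$ is
$$
P_k=\sum_{|S|\le k}\ \bigotimes_{i=1}^dR_{\mathbb 1\{i\in S\}} .\tag{4.7}
$$
Its diagonal entries are $m_{d,k}\,\nu(z)$. So $\nu$ is obtained by drawing $S$ with probability $(q-1)^{|S|}/m_{d,k}$, and then drawing the covariates independently, from $p_1$ outside $S$ and from $(1-p_1)/(q-1)$ inside $S$.

The last two laws differ, and $|S|/d$ has a positive limit by (4.4). The empirical frequencies of the levels in a profile thus have different limits under $p$ and $\nu$. Hence there are sets $\mathcal A_d$ with $p(\mathcal A_d)\to1$ and $\nu(\mathcal A_d)\to0$.

For $0<\zeta<1$, the skew $\zeta\,\mathbb 1_{\mathcal A_d}\operatorname{sgn}\theta$ has loss at most $\phi(\zeta)\nu(\mathcal A_d)\to0$ by (3.1). Its gain is at least $\zeta\{E|\theta|-(1-p(\mathcal A_d))^{1/2}\}$. Let $\zeta\uparrow1$. ∎

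## 5. The exact frontier below the critical order

We now consider additive effects in which no covariate dominates. After scaling, these are
$$
\theta=\theta_0+g,\qquad g(z)=\sum_{i=1}^d\tau_i(z_i),\qquad E\tau_i=0,\quad\sum_i\|\tau_i\|^2=1,\quad\max_i\|\tau_i\|\to0.\tag{5.1}
$$
Here $\theta_0$ is fixed and the $\tau_i$ may depend on $d$. The law of $g$ tends to the standard normal law $\gamma$. All moments converge too, by Hoeffding's inequality and the bound $|\tau_i|\le\sqrt q\,\|\tau_i\|$.

For $0<\alpha<\alpha_q$ put
$$
\rho=\frac{\alpha}{\alpha_q},\qquad r=\frac{\alpha}{(q-1)(1-\alpha)},\qquad s^2=\frac{\alpha(q-2)}{q-1}.
$$
Both $\rho$ and $r$ lie in $(0,1)$, and $1-\rho=(1-\alpha)(1-r)$.

Let $\xi,\eta$ be independent standard normal variables, and let $H_0,H_1,\dots$ be the Hermite polynomials, orthonormal under $\gamma$. For a function $u$ on $\mathbb R$ and $y\in\mathbb R$, define the $N\times N$ matrix
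$$
T_{N,y}[u]=\Big(E\big[u(\sqrt{1-\rho}\,\xi+sy)H_i(\xi)H_j(\xi)\big]\Big)_{0\le i,j<N}.
$$
For measurable $u$ with $|u|\le1$, let
$$
\mathcal L(u)=(1-r)^2\sum_{N\ge1}r^{N-1}\,E\operatorname{tr}\phi\big(T_{N,\eta}[u]\big).\tag{5.2}
$$

**Theorem 5.1.** *Assume (5.1) and $k/d\to\alpha\in(0,\alpha_q)$. For every $\ell>0$,*
$$
\lim_{d\to\infty}G_k(\theta,\ell)=\max\Big\{\int(\theta_0+t)\,u(t)\,d\gamma(t):\ |u|\le1,\ \mathcal L(u)\le\ell\Big\}.\tag{5.3}
$$
*The limit can be approached arbitrarily closely by feasible allocations that depend on the profile only through $\theta(z)$.*

*Proof.* See Appendix A.2. ∎

A problem in $q^d$ variables is thus reduced to a convex problem for one function on the line, which does not depend on the individual $\tau_i$.

### 5.1. Example: the determinant criterion

Let $\phi(t)=-\log(1-t^2)$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of the Gaussian unitary ensemble, with density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_ie^{-\lambda_i^2/2}$. Andréief's identity gives
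$$
\det\big(I\pm T_{N,y}[u]\big)=E\prod_{i=1}^N\big\{1\pm u(\sqrt{1-\rho}\,\lambda_i+sy)\big\}.\tag{5.4}
$$
The trace in (5.2) is minus the sum of the logarithms of these two averages. Write $p_N=\Pr(\lambda_1>0,\dots,\lambda_N>0)$.

**Corollary 5.1.** *Assume (5.1), $k/d\to\alpha\in(0,1]$ and $0<C<1$. The largest $\Psi_E$ compatible with $D$-efficiency at least $C$ tends to 1 if and only if $\alpha<\alpha_q$ and*
$$
C\le C^*:=\exp\{-\mathcal L(\operatorname{sgn}(\theta_0+\cdot))\}.
$$
*For every $\alpha\in(0,\alpha_q)$ we have $C^*>0$. If $q=2$ and $\theta_0=0$, then*
$$
\log C^*=2(1-r)^2\sum_{N\ge1}r^{N-1}\log(2^Np_N),\qquad r=\frac\alpha{1-\alpha},\tag{5.5}
$$
*and $C^*=3^{-(1+o(1))/(1-2\alpha)}$ as $\alpha\uparrow1/2$.*

*Proof.* If $\alpha\ge\alpha_q$, then (4.5) and the second bound in (4.6) keep $E|\theta|-G_k$ away from zero. If $\alpha<\alpha_q$, the maximum in (5.3) equals $E|\theta_0+\xi|$ exactly when $u=\operatorname{sgn}(\theta_0+\cdot)$ is feasible. This proves the first assertion.

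For this $u$, the averages in (5.4) are $2^N$ times the probabilities that all the $\lambda_i$ lie above, or all lie below, the point $t=-(\theta_0+sy)/\sqrt{1-\rho}$. The ensemble is the standard Gaussian law on the $N^2$-dimensional space of Hermitian matrices with the Frobenius norm. The centered open ball of radius $2N$ has probability at least $3/4$. Translating a symmetric set by $h$ multiplies its Gaussian measure by at least $e^{-|h|^2/2}$.

Taking $h=\pm(|t|+2N)I$ shows that both probabilities are at least $\frac34\exp\{-N(|t|+2N)^2/2\}$. Hence the series (5.2) converges, and $C^*>0$.

For $q=2$ and $\theta_0=0$ we have $s=t=0$, which gives (5.5). It is known that $\log p_N=-(\frac12\log3+o(1))N^2$. This was found by Dean and Majumdar [5]; see Theorem 1.1 of [6] for a proof. The last assertion follows from
$$
(1-r)^2\sum_{N\ge1}N^2r^{N-1}=\frac{1+r}{1-r}=\frac1{1-2\alpha}.\qquad∎
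$$

**Remark 5.1.** The first three values of $2^Np_N$ are $1$, $1-2/\pi$ and $1-3/\pi$, where here $\pi=3.14\ldots$. Thus $\log C^*=2\alpha\log(1-2/\pi)+O(\alpha^2)$ for small $\alpha$. The main-effects constant of [13] appears as the first nonzero term of (5.5).

Using the expansion of [6] for the terms with $N\ge4$ gives the approximate values $C^*\approx0.78$, $0.50$, $0.21$ and $0.01$ at $\alpha=0.1$, $0.2$, $0.3$ and $0.4$.

## 6. The compound target in unsaturated models

We return to a general $V$ and $p$. The compound criterion of [2] is
$$
\Psi_\omega=\frac{\omega}{\Psi_E}+\frac{1-\omega}{\Psi_I},
$$
which we use with the criteria (2.1). By Theorem 6.1 of [2], in the saturated model its minimizer favors the better treatment in every stratum, for every $p$.

Deterministic and nonmonotone optimal allocations are known in particular unsaturated models [10, 12]. We show that the guarantee of [2] extends to no unsaturated model that distinguishes the strata, meaning that for any two strata some function in $V$ takes different values on them.

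**Theorem 6.1.** *Suppose that $V$ distinguishes the strata and is not saturated. Let $0<\omega<1$ and $\theta\equiv1$, so that $A$ is better for everyone. There are a positive distribution $p$ and a stratum $z_0$ such that every minimizer of $\Psi_\omega$ has $\pi(z_0)=0$.*

*Proof.* Take $m$ strata whose evaluation functionals form a basis of the dual of $V$, and one further stratum. These $m+1$ functionals satisfy a linear relation, unique up to scale. Its coefficients sum to zero because $1\in V$. At least three of them are nonzero because $V$ distinguishes the strata.

Call $z_0$ a stratum whose coefficient is nonzero and of least modulus, and call the others $z_1,\dots,z_m$. In this proof we use the basis $\mathbf f$ for which $\mathbf f(z_i)$ is the $i$th unit vector, $1\le i\le m$. At least two entries of $\mathbf f(z_0)$ have modulus at least 1, so $|\mathbf f(z_0)|^2\ge2$.

We have $\Psi_E=E\pi$ and, in any basis, $\Psi_I=4^m\det\mathbf M_A\det\mathbf M_B/\det(\mathbf M_A+\mathbf M_B)^2$. Wherever $\Psi_\omega$ is finite, $\partial\Psi_\omega/\partial\pi(z)=p(z)\Delta(z)$, where
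$$
\Delta(z)=-\frac{\omega}{\Psi_E^2}+\frac{1-\omega}{\Psi_I}\,\mathbf f(z)^t(\mathbf M_B^{-1}-\mathbf M_A^{-1})\mathbf f(z).
$$

Let $p_\varepsilon$ mix the uniform law on $\{z_1,\dots,z_m\}$ with the uniform law on $\mathcal Z$, giving weight $\varepsilon$ to the latter. At $\varepsilon=0$ both information blocks are diagonal. Every minimizer then has $0<\pi(z_i)<1$, and so $\Delta(z_i)=0$, for $1\le i\le m$. Consequently
$$
\Delta(z_0)=\omega\Psi_E^{-2}\big(|\mathbf f(z_0)|^2-1\big)>0 .
$$

The criterion is jointly continuous in $(\varepsilon,\pi)$, with values in $(0,\infty]$. As $\varepsilon\downarrow0$, limit points of minimizers are therefore minimizers at $\varepsilon=0$. By compactness, $\Delta(z_0)>0$ at every minimizer once $\varepsilon>0$ is small enough. Since $p_\varepsilon(z_0)>0$, this forces $\pi(z_0)=0$. ∎

The theorem already applies to two binary covariates, the setting of the examples in [2], as soon as the interaction between them is omitted.

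## 7. Sequential procedures

The frontier was defined through fixed allocations and a known $\theta$. We now check that it is also the frontier for CARA procedures, under the determinant criterion. After $n$ patients let
$$
\widehat{\mathbf M}_A=n^{-1}\sum_{i\le n}\delta_i\mathbf f(Z_i)\mathbf f(Z_i)^t ,
$$
with $\mathbf f$ orthonormal, and define $\widehat{\mathbf M}_B$ likewise. The realized efficiency and gain are
$$
\mathcal E_n=\{\det(2\widehat{\mathbf M}_A)\det(2\widehat{\mathbf M}_B)\}^{1/m},\qquad \mathcal G_n=n^{-1}\sum_{i\le n}(2\delta_i-1)\theta(Z_i).
$$

Consider the following two-stage procedure, where $0<\varepsilon<1$ and $n_0=\varepsilon n$ is an integer. Assign the first $n_0$ patients by a fair coin and compute
$$
\hat\theta(z)=\frac2{n_0}\sum_{i\le n_0}(2\delta_i-1)Y_iK(z,Z_i).
$$
Let $\hat x$ be the maximizer of least norm in (2.2) for $\hat\theta$. Assign each later patient to $A$ independently, with probability $\{1+(1-\varepsilon)\hat x(Z_i)\}/2$.

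**Theorem 7.1.** *(i) For any $V$, $p$, $n$ and any allocation procedure, $E\sqrt{\mathcal E_n}\ge e^{-\ell/2}$ implies $E\mathcal G_n\le G_V(\theta,\ell)$.*

*(ii) Let $V=V_k$, let $p$ be uniform, and suppose that $\|\mu_A\|,\|\mu_B\|,\sigma\le\Lambda$. The two-stage procedure satisfies*
$$
E\mathcal G_n\ge(1-\varepsilon)^2\Big\{G_k(\theta,\ell)-6\Lambda\sqrt{m/(\varepsilon n)}\Big\},
$$
$$
\Pr\{\mathcal E_n<(1-\varepsilon)^4e^{-\ell}\}\le2m\exp\{-\varepsilon^3(1-\varepsilon)n/(4m)\}.
$$

*Proof.* (i) Put $\pi(z)=n^{-1}\sum_i\Pr(\delta_i=1\mid Z_i=z)$ and $x=2\pi-1$. Then $E\mathcal G_n=E[x\theta]$, $E\widehat{\mathbf M}_A=\mathbf M_A$ and $E\widehat{\mathbf M}_B=\mathbf M_B$. The function $\det^{1/(2m)}$ is concave on nonnegative definite matrices of order $2m$. Hence $E\sqrt{\mathcal E_n}\le e^{-L_V(x)/2}$, and $x$ is feasible in (2.2).

(ii) The estimator $\hat\theta$ is unbiased and $K(z,z)=m$, so $E\|\hat\theta-\theta\|^2\le8\Lambda^2m/n_0$. The feasible set in (2.2) does not depend on $\theta$. The gain of $\hat x$ is therefore at least $G_k(\theta,\ell)-2\|\hat\theta-\theta\|$. Since the first stage has expected gain zero, the first bound follows.

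For the second bound we use the matrix Chernoff inequality ([15], Theorem 1.1). If independent nonnegative definite $m\times m$ matrices have norms at most $b$ and expectations summing to $I$, then their sum has an eigenvalue below $1-\varepsilon$ with probability at most $m\exp\{-\varepsilon^2/(2b)\}$.

Condition on the first stage. The second-stage allocation has loss at most $\ell$, and its blocks satisfy $\mathbf M_A,\mathbf M_B\succeq\varepsilon I/2$. Apply the inequality to the matrices
$$
\delta_i\mathbf M_A^{-1/2}\mathbf f(Z_i)\mathbf f(Z_i)^t\mathbf M_A^{-1/2}/(n-n_0),\qquad i>n_0,
$$
with $b=2m/\{\varepsilon(n-n_0)\}$, and likewise for $B$. Outside an event of the stated probability, $\widehat{\mathbf M}_A\succeq(1-\varepsilon)^2\mathbf M_A$ and $\widehat{\mathbf M}_B\succeq(1-\varepsilon)^2\mathbf M_B$. Taking determinants finishes the proof. ∎

For bounded $\Lambda$, the frontier is thus approached whenever $n/(m\log m)\to\infty$ and $\varepsilon\to0$ slowly enough. Below the critical order, this allows far fewer patients than strata.

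## 8. Discussion

For independent equiprobable covariates, our results give a precise form to the robustness suggested in [2]. The saturated target never loses efficiency per parameter when interactions above order $k$ are dropped. For the effects of Corollary 4.1, it remains asymptotically optimal at its nominal level exactly from the critical order on. Theorem 6.1 shows that reoptimizing in the smaller model carries a risk. If each stratum is to be protected, this has to be imposed as a separate constraint.

Some limits should be kept in mind. Our losses average over all parameters, so a particular contrast may be estimated less well than they suggest. They do not include the trace criteria C3–C5 of [2] in dummy coding, which depend on the reference categories. When $k$ is proportional to $d$ the number of parameters grows exponentially, so the statements that apply directly to a given trial are the finite ones: Theorem 4.1, Example 4.1 and Theorem 7.1. We have not determined the exact limit for nonadditive effects, or the critical order for dependent covariates.

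## Appendix

### A.1. Proof of Theorem 4.1

By homogeneity we may assume $\|\theta\|=1$. Write $G_k=G_k(\theta,\ell)$. Since $\nu=p$, the right inequality in (3.1) gives $L_k\le L_d$, and hence $G_k\ge G_d$.

Let $x$ be feasible in $V_k$. By the left inequality in (3.1), $Qx$ is feasible in $V_d$. As $Q$ is self-adjoint,
$$
E[x\theta]=E[(Qx)\theta]+E[x(\theta-Q\theta)]\le G_d+\|\theta-Q\theta\| .
$$
By (4.2), $\|\theta-Q\theta\|\le J(1-\rho_{d,k})$. This proves (4.5).

For (4.6), let $x$ be optimal in $V_d$. All constants below depend only on $\phi$, $\ell$ and $\kappa$. Note that $\kappa\le1$ and $E|\theta|\ge\kappa/2$.

*Step 1: the constraint is slack in $V_k$.* Apply (3.1) to the convex function $\phi(t)-t^2$, and use the identity for $\operatorname{tr}T_x^2$. Together with (4.2), this gives
$$
L_k(x)\le E\phi(x)-Ex^2+E[x\,Qx]\le\ell-(1-\rho_{d,k})\operatorname{Var}x.\tag{A.1}
$$

*Step 2: the variance of $x$ is bounded below.* Let $\zeta_0\in(0,1)$ solve $\phi(\zeta_0)=\ell$. Changing signs if necessary, assume $E\theta\ge0$. Jensen's inequality gives $|Ex|\le\zeta_0$, so
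$$
G_d\le\zeta_0E\theta+(\operatorname{Var}x)^{1/2}.
$$

Let $y$ be $\operatorname{sgn}(\theta-E\theta)$ minus its mean. Then $|y|\le2$, $Ey=0$ and $E[y\theta]\ge\kappa$. For $x'=\zeta_0-t\kappa/2+ty$, Taylor's formula gives
$$
E\phi(x')\le\ell-\phi'(\zeta_0)t\kappa/2+O(t^2).
$$
Thus $x'$ is feasible in $V_d$ for a small constant $t\in(0,1)$. Its gain is at least $\zeta_0E\theta+t\kappa/2$. It follows that $\operatorname{Var}x\ge v_0:=(t\kappa/2)^2$.

*Step 3: some gain is left unused.* Let $\zeta_1\in(0,1)$ solve $\phi(\zeta_1)=16\ell/\kappa^2$. Markov's inequality gives $\Pr(|x|>\zeta_1)\le\kappa^2/16$. By the Cauchy–Schwarz inequality,
$$
E|\theta|-G_d\ge E[(1-|x|)|\theta|]\ge(1-\zeta_1)(E|\theta|-\kappa/4)\ge2v_1,
$$
where $v_1=(1-\zeta_1)\kappa/8$. This is the second bound in (4.6).

*Step 4: the slack is converted into gain.* The skew $x''=(1-v_1)\operatorname{sgn}\theta$ has gain at least $G_d+v_1$ and loss at most $\phi(1-v_1)$. Put
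$$
\lambda=\frac{(1-\rho_{d,k})\,v_0}{1+\phi(1-v_1)}\in[0,1].
$$
By convexity and (A.1), $(1-\lambda)x+\lambda x''$ is feasible in $V_k$. Its gain is at least $G_d+\lambda v_1$, which proves the first bound in (4.6). ∎

### A.2. Proof of Theorem 5.1

Write $m=m_{d,k}$. For a family $X=(X_{N,y})$ of matrices, put
$$
\mathcal T(X)=(1-r)^2\sum_{N\ge1}r^{N-1}E\operatorname{tr}X_{N,\eta},
$$
so that $\mathcal T(I)=1$. The first part of the following lemma identifies the limiting loss. The second part is what allows us to handle allocations that are not functions of $g$.

**Lemma A.1.** *Let $v$ be a polynomial and $j\ge1$. Define $D$ on $\mathcal Z$ by requiring $E[xD]=m^{-1}\operatorname{tr}(T_xT_{v(g)}^j)$ for all functions $x$. Then:*

*(a) $m^{-1}\operatorname{tr}T_{v(g)}^j\to\mathcal T(T[v]^j)$;*

*(b) $\|D-F_d(g)\|\to0$ for some polynomials $F_d$ whose degrees and coefficients are bounded in $d$.*

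*Proof. Step 1: reduction to words.* Regard a centered function $\tau$ of one covariate as a multiplication operator. With $R_0,R_1$ as in (4.7), we have $R_0\tau R_0=0$. So $\tau$ is the sum of
$$
\tau^{+}=R_1\tau R_0,\qquad\tau^0=R_1\tau R_1,\qquad\tau^-=R_0\tau R_1 .
$$
For $e\in\{+1,0,-1\}$ let $g^e=\sum_i\tau_i^e$, where $\tau_i^e$ acts on the $i$th covariate. Then $g=g^++g^0+g^-$. Since $g^e$ changes the order of an interaction by $e$,
$$
P_l\,g^e=g^eP_{l-e}.\tag{A.2}
$$

For a word $\mathbf e=(e_1,\dots,e_n)$ write $g^{\mathbf e}=g^{e_1}\cdots g^{e_n}$. Expanding $v(g)$ and moving all projections to the right, we obtain a finite sum
$$
(P_kv(g)P_k)^j=\sum_{\mathbf e,\,h\ge0}C_{\mathbf e,h}\;g^{\mathbf e}P_{k-h},\tag{A.3}
$$
whose coefficients depend only on $v$ and $j$.

On polynomials in $\xi$, multiplication by $\xi$ is $a+a^*$, where $aH_i=\sqrt i\,H_{i-1}$ and $a^*H_i=\sqrt{i+1}\,H_{i+1}$. Put
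$$
\tilde g^+=\sqrt{1-\rho}\,a^*,\qquad\tilde g^0=s\eta,\qquad\tilde g^-=\sqrt{1-\rho}\,a .
$$
Let $\Pi_N$ project onto the span of $H_0,\dots,H_{N-1}$, with $\Pi_N=0$ for $N\le0$. These operators also satisfy (A.2). Hence $T_{N,\eta}[v]^j$ has the expansion (A.3), with the same coefficients and with $\tilde g^{\mathbf e}\Pi_{N-h}$ in place of $g^{\mathbf e}P_{k-h}$.

Summing over $N$ gives
$$
\mathcal T(T[v]^j)=\sum_{\mathbf e,h}C_{\mathbf e,h}\,r^h\langle\tilde g^{\mathbf e}\rangle,\qquad\text{where }\ \langle X\rangle=(1-r)\sum_{i\ge0}r^iE[H_i(\xi)\,(XH_i)(\xi)] .
$$

The ratio in (4.3) increases with its index, and tends to $r<1$ when the index is $k-O(1)$. Therefore $m_{d,k-h}/m\to r^h$.

Fix $\mathbf e$ and $l=k-h$. Let $D_{\mathbf e}(z)=q^d(g^{\mathbf e}P_l)_{zz}/m_{d,l}$, where the subscript denotes a diagonal entry in the basis of indicator functions. Then $E[xD_{\mathbf e}]=\operatorname{tr}(x\,g^{\mathbf e}P_l)/m_{d,l}$ for all $x$. It suffices to prove that $D_{\mathbf e}$ has property (b) and that $ED_{\mathbf e}\to\langle\tilde g^{\mathbf e}\rangle$.

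*Step 2: an expansion of the diagonal.* For a word $\mathbf e'$, a bit $b\in\{0,1\}$ and a level $t$, put
$$
\beta_{\mathbf e',b}(\tau;t)=q(q-1)^{-b}(\tau^{\mathbf e'}R_b)_{tt}.
$$
For the empty word this equals 1. For a word of length $n'$ it is $O(\|\tau\|^{n'})$. For a word of length one it is a constant multiple of $\tau(t)$, because the diagonals of $\tau^+$, $\tau^-$ and $\tau^0$ are $\tau/q$, $\tau/q$ and $(1-2/q)\tau$.

Expand each factor of $g^{\mathbf e}$ over the covariates, and expand $P_l$ by (4.7). Group the terms according to which positions of the word use the same covariate. Since operators on different covariates commute,
$$
D_{\mathbf e}(z)=\sum_{\{I_1,\dots,I_o\}}\ \sum_{\mathbf b\in\{0,1\}^o}\omega_d(\mathbf b)\sum_{\substack{i_1,\dots,i_o\\ \text{distinct}}}\ \prod_{c=1}^o\beta_{\mathbf e|I_c,\,b_c}(\tau_{i_c};z_{i_c}).\tag{A.4}
$$
The first sum runs over the set partitions of $\{1,\dots,n\}$, and $\mathbf e|I_c$ is the subword on $I_c$.

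The weight $\omega_d(\mathbf b)$ is the probability that $o$ given covariates have membership pattern $\mathbf b$ in a random set $S$, drawn among the sets with $|S|\le l$ with probability $(q-1)^{|S|}/m_{d,l}$. By exchangeability it does not depend on the chosen covariates. By (4.4),
$$
\omega_d(\mathbf b)\to\prod_c\alpha^{b_c}(1-\alpha)^{1-b_c}.\tag{A.5}
$$

*Step 3: proof of (b).* By inclusion–exclusion, each innermost sum in (A.4) is a fixed polynomial in the quantities
$$
\Sigma_{\mathcal C}=\sum_{i=1}^d\prod_{c\in\mathcal C}\beta_{\mathbf e|I_c,\,b_c}(\tau_i;z_i),\qquad\emptyset\ne\mathcal C\subseteq\{1,\dots,o\}.
$$
If $\sum_{c\in\mathcal C}|I_c|=1$, then $\Sigma_{\mathcal C}$ is a constant multiple of $g$. Otherwise it is a sum of independent terms of size $O(\|\tau_i\|^2)$. It is then uniformly bounded, and its variance is $O(\max_i\|\tau_i\|^2)\to0$.

Since $g$ has bounded moments of every order, replacing each sum of the second kind by its mean changes $D_{\mathbf e}$ by $o(1)$ in $L^2$. This proves (b).

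*Step 4: proof of (a).* Take expectations in (A.4), where the factors of each product are independent. A partition with a singleton contributes zero. A partition with no singleton and a block of size at least three contributes $O(\max_i\|\tau_i\|)$. Only pairings remain.

For a pair, $E\beta_{(e,e'),b}=(q-1)^{-b}\operatorname{tr}(\tau^e\tau^{e'}R_b)$. The only traces that can be nonzero are
$$
\operatorname{tr}(\tau^-\tau^+R_0)=\operatorname{tr}(\tau^+\tau^-R_1)=\|\tau\|^2,\qquad\operatorname{tr}(\tau^0\tau^0R_1)=(q-2)\|\tau\|^2 .
$$
The sum of $\prod_c\|\tau_{i_c}\|^2$ over distinct indices tends to 1. With (A.5), this gives
$$
ED_{\mathbf e}\to\sum_{\text{pairings}}\ \prod_{\text{pairs }i<i'}\Gamma(e_i,e_{i'}),\tag{A.6}
$$
where $\Gamma(-,+)=1-\alpha$, $\Gamma(+,-)=\alpha/(q-1)$, $\Gamma(0,0)=s^2$, and $\Gamma=0$ otherwise.

It remains to see that the right side of (A.6) is $\langle\tilde g^{\mathbf e}\rangle$. This is Wick's formula, and we recall Gaudin's argument [7]. The letters $0$ contribute a Gaussian moment of $s\eta$, which is the sum over their pairings.

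For a word $X$ in $a$ and $a^*$, shifting the summation index gives $\langle Xa\rangle=r\langle aX\rangle$ and $\langle a^*X\rangle=r\langle Xa^*\rangle$. Hence
$$
\langle aX\rangle=\frac{\langle aX-Xa\rangle}{1-r},\qquad\langle a^*X\rangle=\frac{r\,\langle Xa^*-a^*X\rangle}{1-r}.
$$
As $aa^*-a^*a=I$, the first commutator is the sum of the words obtained by deleting one $a^*$ from $X$. The second is the sum of those obtained by deleting one $a$. Induction gives a sum over pairings, with weights
$$
\frac{1-\rho}{1-r}=\Gamma(-,+),\qquad \frac{(1-\rho)r}{1-r}=\Gamma(+,-).
$$
This proves (a). ∎

We now prove the theorem. For even $j$ define the seminorms
$$
[x]_j=(m^{-1}\operatorname{tr}T_x^j)^{1/j},\qquad[u]_{j,\infty}=\{\mathcal T(T[u]^j)\}^{1/j}.
$$
Then
$$
L_k(x)=\sum_{i\ge1}c_i[x]_{2i}^{2i},\qquad\mathcal L(u)=\sum_{i\ge1}c_i[u]_{2i,\infty}^{2i}.\tag{A.7}
$$
Norms of functions on $\mathbb R$ are taken with respect to $\gamma$.

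By (3.1), $[x]_j\le\|x\|_j$. The map $u\mapsto\mathcal T(T[u])$ is integration against a probability measure. By Lemma A.1(a) with exponent 1, this measure has the moments of $\gamma$, so it is $\gamma$. The Jensen argument for the right side of (3.1) gives $\operatorname{tr}T_{N,y}[u]^j\le\operatorname{tr}T_{N,y}[u^j]$, and therefore $[u]_{j,\infty}\le\|u\|_j$.

If $u$ is bounded and continuous and $v$ is a polynomial, then $\|u(g)-v(g)\|_j\to\|u-v\|_j$. Polynomials are dense in $L^j(\gamma)$, so Lemma A.1(a) extends to
$$
[u(g)]_j\to[u]_{j,\infty}\qquad\text{for bounded continuous }u.\tag{A.8}
$$

*Attainability.* Let $|u|\le1$, $\mathcal L(u)\le\ell$ and $0<\zeta<1$. Then $\mathcal L(\zeta u)\le\zeta^2\ell<\ell$. Choose continuous $u_n$ with $|u_n|\le1$ and $u_n\to u$ in $\gamma$-probability.

For functions bounded by $\zeta$, the series in (A.7) are dominated by $\sum_ic_i\zeta^{2i}<\infty$. Hence $\mathcal L(\zeta u_n)\to\mathcal L(\zeta u)$ as $n\to\infty$. By (A.8), also $L_k(\zeta u_n(g))\to\mathcal L(\zeta u_n)$ as $d\to\infty$.

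For each large $n$, the skew $\zeta u_n(g)$ is thus feasible for all large $d$. Its gain tends to $\zeta\int(\theta_0+t)u_n(t)\,d\gamma$. Letting $n\to\infty$ and then $\zeta\uparrow1$ shows that $\liminf G_k$ is at least the supremum on the right of (5.3).

*Optimality.* Let $x_d$ be optimal in $V_k$. Pass to a subsequence along which the gain tends to $\limsup G_k$ and the pair $(x_d,g)$ converges in law, say to $(X,\xi)$. Put $u(t)=E(X\mid\xi=t)$. Then $|u|\le1$, and uniform integrability gives
$$
E[x_dF(g)]\to\int uF\,d\gamma\qquad\text{for every polynomial }F.\tag{A.9}
$$
In particular, the gains tend to $\int(\theta_0+t)u(t)\,d\gamma$. It remains to show that $\mathcal L(u)\le\ell$.

Fix an even $j$ and a polynomial $v$. Let $D$ and $F_d$ be given by Lemma A.1 with exponent $j-1$. Hölder's inequality for traces gives
$$
[x_d]_j\,[v(g)]_j^{j-1}\ge m^{-1}\operatorname{tr}(T_{x_d}T_{v(g)}^{j-1})=[v(g)]_j^j+E[(x_d-v(g))D].\tag{A.10}
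$$
By Lemma A.1(b) and (A.9), the last term equals $\int(u-v)F_d\,d\gamma+o(1)$. Also $\|F_d\|_2=\|D\|+o(1)$.

For every function $x$, the Cauchy–Schwarz inequality for traces gives
$$
E[xD]\le[x]_2\,[v(g)]_{2j-2}^{j-1}\le\|x\|\,\|v(g)\|_{2j-2}^{j-1}.
$$
Hence $\|D\|\le\|v\|_{2j-2}^{j-1}+o(1)$. Passing to the limit in (A.10), we find
$$
\big(\liminf_d\,[x_d]_j\big)\,[v]_{j,\infty}^{j-1}\ge[v]_{j,\infty}^j-\|u-v\|_2\,\|v\|_{2j-2}^{j-1}.
$$

Now let $v\to u$ in $L^{2j}(\gamma)$. This gives $\liminf_d[x_d]_j\ge[u]_{j,\infty}$ when $[u]_{j,\infty}>0$, and the inequality is trivial otherwise. By (A.7) and Fatou's lemma,
$$
\mathcal L(u)\le\liminf_dL_k(x_d)\le\ell .
$$
So $u$ is feasible in (5.3) and has gain $\limsup G_k$. Together with attainability, this proves that the limit exists and that the maximum is attained. ∎
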